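# Randomized Polynomial-Time Translation between CFLOBDD Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

A Context-Free-Language Ordered Binary Decision Diagram (CFLOBDD) splits its variables recursively according to a fixed grammar, and can represent a function of $n$ variables in space $O(\log n)$. Different grammars compress different functions. Can one move a function from one grammar to another without spending time on each of the $n$ variables?

This paper shows that one can. The input may be any *linear diagram*, a class that contains canonical and non-canonical CFLOBDDs over any decomposition grammar, CFLOBDDs with rational weights, and BDDs.

> Given a linear diagram for $f$ and a target grammar, a randomized algorithm constructs the canonical CFLOBDD for $f$ over that grammar, with the same variable ordering, in time polynomial in the input and output sizes.

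The ordering may also be changed by rearranging $t$ intervals of variables, at a cost polynomial in $t$. The main ingredient is a randomized polynomial-time equality test for two linear diagrams over unrelated grammars. It rests on a locality theorem: at every scale, the first discrepancy between two diagrams lies in one of polynomially many cells, and these cells can be computed.

## 1 Introduction

Binary Decision Diagrams (BDDs) [7] process their variables one at a time. CFLOBDDs [24] divide the variables in half recursively, and share procedures among all parts of equal length. Halving is only one possible rule. Zhi and Reps [27, §7] describe ternary, Fibonacci, and linear decompositions, each specified by a grammar. There are also weighted [25] and tree-automaton [26] relatives of CFLOBDDs.

Zhi and Reps compared the linear grammar with the balanced one. They proved that a quasi-reduced BDD $B$ has an equivalent CFLOBDD of size $O(|B|^3)$, and observed that the conversion takes polynomial time. In their setting the input has size at least $n$. The same is true of recent algorithms that change the variable tree of a structured diagram [3, 9].

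The exponential advantage of CFLOBDDs arises when they are much smaller than $n$. In that regime, no polynomial size bound holds between arbitrary grammars (Proposition 7.1). One can still ask for a conversion that is fast whenever its result is small. Such a conversion must recognize that two pieces of a function are equal when their parse trees do not line up.

We solve both problems for linear diagrams over $\mathbb Q$ (Definition 2.3). Each diagram follows one grammar, but the grammars are arbitrary, and the diagrams need not be canonical.

> **Comparison (Theorem 6.3).** Let two linear diagrams, with the same variable ordering, represent the lists $f_1,\dots,f_r$ and $g_1,\dots,g_{r'}$. All linear relations $\sum_i\alpha_if_i=\sum_j\beta_jg_j$ can be computed in randomized polynomial time. In particular, equality can be tested.

> **Translation (Theorem 6.4).** Given a linear diagram for $f$, a target grammar, and a target ordering obtained by rearranging $t$ intervals, one can construct the canonical CFLOBDD for $f$ in randomized time polynomial in the input size, $t$, and the output size. The same holds for constructing a linear diagram with the fewest functions.

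All time bounds are in the Turing-machine model, and $n$ may be exponential in the input size.

*Organization.* §2 gives the definitions. §3 describes the obstacle and the main idea. §4 develops a linear version of the BDDpatches of [27]. §5 bounds the number of cells that can contain a first discrepancy. §6 presents the algorithms, and §7 gives hard instances. §8 discusses related work. §9 concludes.

## 2 Background and Terminology

### 2.1 Decomposition Grammars and CFLOBDDs

**Definition 2.1.** A *decomposition grammar* $\Gamma$ is an acyclic grammar with a start symbol, one leaf symbol, and exactly one rule $X\to YZ$ for every non-leaf symbol $X$. We write $\mathrm{len}(X)$ for the number of leaves derived from $X$.

The leaves of the parse tree are the variables $x_0,\dots,x_{n-1}$, in order. We identify each tree node with the interval of variables below it, and call that interval a *block*.

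If $\Gamma$ has $|\Gamma|$ symbols, the tree has height at most $|\Gamma|$, and $n\le 2^{|\Gamma|}$. Longer rules, such as ternary ones, can be split into binary rules.

We describe a grouping by the partition of assignments that it computes.

**Definition 2.2.** A *grouping* for $X$ is a partition $P$ of $\{0,1\}^{\mathrm{len}(X)}$. Its classes, ordered by their least words, are its *exits*. Write $P(v)$ for the class of $v$. If $X\to YZ$, then $P$ has the following callees.

- Its *A-callee* is the grouping for $Y$ that identifies $y$ and $y'$ when $P(yv)=P(y'v)$ for all $v$.
- For each exit of the A-callee, with representative $y$, its *B-callee* is the grouping for $Z$ induced by $v\mapsto P(yv)$. A return tuple maps the exits of this callee to exits of $P$.

The *canonical CFLOBDD* $C_\Gamma(f)$ consists of the partition induced by $f$, the values of $f$ on its exits, and all groupings reachable through callees. Each grouping is stored once per symbol.

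For the balanced grammar $X_i\to X_{i-1}X_{i-1}$, this is the standard CFLOBDD; compare [27, Lemma 4.5].

### 2.2 Linear Diagrams

For functions $u,u'$ on disjoint sets of variables, $u\otimes u'$ denotes their product.

**Definition 2.3.** A *linear diagram* over $\Gamma$ assigns to each symbol $X$ a list of functions $\varphi_{X,p}:\{0,1\}^{\mathrm{len}(X)}\to\mathbb Q$. The leaf has the indicator functions of $0$ and $1$. For a rule $X\to YZ$, a table of coefficients defines

$$\varphi_{X,p}=\sum_{q,r}c^X_{pqr}\;\varphi_{Y,q}\otimes\varphi_{Z,r}.\tag{1}$$

We write $V_X$ for the span of the functions of $X$. The *outputs* form a list $F=(f_1,\dots,f_r)$ of linear combinations of the start symbol's functions.

**Example 2.4.** In a CFLOBDD, take one function for each exit of each grouping: the indicator of the assignments that reach that exit. Summing over the middle vertices gives (1). The structural invariants are not used, so mock-CFLOBDDs are covered too.

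For a weighted CFLOBDD [25] with rational weights, multiply each indicator by the weight of the path. For a tree-automaton diagram [26], take the indicators of the states. For a quasi-reduced BDD, take the residual functions and a right-linear grammar. Each of these conversions takes polynomial time.

### 2.3 Terminology Conventions

- The letter $s$ denotes the total description length of the input diagrams. It bounds their total numbers of symbols, functions, and outputs.
- Rational numbers are stored as quotients of integers computed by a shared arithmetic circuit. Each arithmetic operation adds $O(1)$ gates. A zero test takes randomized polynomial time by modular evaluation [22]. Numbers in the output are represented in the same way.
- *Efficiently* means by a randomized algorithm that, with probability at least $1-2^{-\sigma}$, halts with the correct answer in time polynomial in $\sigma$ and the stated parameters.
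- Random coefficients are drawn from a range large enough that the $i$-th randomized step errs with probability at most $2^{-\sigma-i}$. In the proofs we assume that no step errs.
- Words of equal length are ordered lexicographically. Long words are stored as straight-line programs, whose equality can be tested in polynomial time [18].

## 3 Overview

### 3.1 Misalignment

Over a common grammar, equality reduces to linear algebra at each symbol. Over different grammars, two symbols can overlap at exponentially many offsets. Each overlap also has its own context, which determines which differences between the functions matter.

Two standard methods fail here. Evaluation at a random point [5] uses a different value for each variable, and so destroys the sharing.

The other method is to compute $\|f-g\|^2$, which is #P-hard. For a binary string $c$, let $f_c$ have value $c_i$ on the assignment whose only $1$ is at position $i$, and value $0$ on all other assignments. A straight-line program for $c$ gives a linear diagram for $f_c$ with two functions per symbol. The quantity $\|f_c-f_{c'}\|^2$ is the Hamming distance of two compressed strings, which is #P-hard to compute [16].

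### 3.2 Intuition about the "First Discrepancy"

We attach a *moment matrix* to each window of variables. It is quadratic in one function, so its definition involves no product of $f$ with $g$. As the window slides, an entry of this matrix traces a sequence of numbers. Locally, that sequence is a linear combination of shifts of polynomially many fixed sequences.

We never compute those sequences, but we can compute the coefficients and the shifts. If many cells have nearly equal shifts, their coefficient vectors become dependent over $\mathbb Q(z)$, where $z$ is the shift operator. Such a dependence gives a short recurrence. The recurrence prevents the difference between the two diagrams from becoming nonzero *for the first time* in the last of these cells.

Only polynomially many cells per scale escape this argument. We inspect those cells directly, and an induction on the scale proves equality.

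## 4 Structural Properties of Patch Spaces

### 4.1 Patch Spaces and Leading Words

A *region* is a set of variables given as a union of intervals. Time bounds involving regions are also polynomial in the number of intervals.

**Definition 4.1.** A *slice* of $F$ on a region $J$ is a function obtained from some $f_j$ by fixing all variables outside $J$. The *patch space* $U_J(F)$ is the span of these slices.

**Lemma 4.2.**

(a) If $J$ is the disjoint union of $J_1,\dots,J_t$, then $U_J(F)\subseteq\bigotimes_iU_{J_i}(F)$.

(b) If $J$ is a block labeled $X$, then $U_J(F)\subseteq V_X$.

*Proof.* For (a), extend a basis of each $U_{J_i}(F)$ to a basis of all functions on $J_i$. Expand $u\in U_J(F)$ in the product basis. If a term with nonzero coefficient used an added basis vector on $J_i$, then some slice of $u$ would lie outside $U_{J_i}(F)$. This is impossible.

For (b), expand (1) along the path from the root to $J$. ∎

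The *leading word* of a nonzero function is the least word on which it is nonzero. Let $\mathrm{Lead}(U)$ be the set of leading words of a space $U$. Gaussian elimination gives a unique *echelon basis* $(e_y)_{y\in\mathrm{Lead}(U)}$, in which $e_y$ is $1$ at $y$ and $0$ at the other leading words. The leading word of $e_y$ is $y$. We write $\mathrm{Gram}(U)$ for the matrix of standard inner products $\langle e_y,e_{y'}\rangle$.

Echelon bases nest along a tree, a fact that also underlies the canonical form of [9].

**Lemma 4.3.** Let $U\subseteq U_1\otimes U_2$, where the variables of $U_1$ precede those of $U_2$, and let $L_i=\mathrm{Lead}(U_i)$. Then $\mathrm{Lead}(U)\subseteq L_1L_2$. Moreover, $\mathrm{Lead}(U)$ and $\mathrm{Gram}(U)$ are determined by the restriction of $U$ to $L_1L_2$ and the two matrices $\mathrm{Gram}(U_i)$, and are efficiently computable from them.

*Proof.* Every $u\in U$ has the expansion
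$$u=\sum_{y\in L_1,\,v\in L_2}u(yv)\,e_y\otimes e_v .$$
The term $e_y\otimes e_v$ has leading word $yv$. Hence the leading word of $u$ is the least $yv$ with a nonzero coefficient. Gaussian elimination on the restriction therefore gives the echelon basis of $U$. Inner products follow from the expansion. ∎

Applying the lemma bottom-up, we obtain for every symbol $X$ the sorted set $\mathrm{Lead}(V_X)$, the values of the $\varphi_{X,p}$ on that set, and their inner products. Each leading word is stored as a pair of leading words of the children. The same computation applies to the span of the outputs. In particular, linear dependence within one diagram can be decided efficiently.

### 4.2 Probes

A word on a region $J$ is *native* if, for every maximal block $B\subseteq J$, its restriction to $B$ lies in $\mathrm{Lead}(V_X)$, where $X$ labels $B$.

A *probe* on $J$ is a tensor product of linear functionals, one for each such block. Each factor is a linear combination of evaluations at the words of $\mathrm{Lead}(V_X)$. A *random probe* has independent random coefficients.

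**Lemma 4.4.**

(a) With high probability, a random probe on $J$ is nonzero on any fixed nonzero element of $U_J(F)$.

(b) Applying a probe on the complement of $J$ to a combination of outputs gives an element of $U_J(F)$. A diagram for that element can be computed efficiently. Its tree is the original tree pruned to $J$, and the maximum number of functions per symbol does not increase.

(c) Given $b$ in unary, one can efficiently either detect that $\dim U_J(F)>b$, or compute all of the following:

- a basis of $U_J(F)$ consisting of elements obtained as in (b);
- equally many probes on $J$ whose matrix of values on this basis is invertible;
- $\mathrm{Lead}(U_J(F))$, given as native words, and $\mathrm{Gram}(U_J(F))$.

*Proof.* (a) By Lemma 4.2 and the echelon expansion, the element is nonzero on some native word. Its value under the probe is thus a nonzero multilinear polynomial in the probe's coefficients. Apply the Schwartz–Zippel lemma [23].

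(b) Blocks inside $J$ keep their functions. On each maximal block outside $J$, the probe turns the functions into known numbers. If $J$ has $t$ intervals, at most $2ts$ blocks meet both $J$ and its complement. Give each of them a new symbol, with the table from (1). When one child has become a list of numbers, the parent's functions are linear combinations of the other child's functions. Substitute those combinations and delete the parent.

(c) Draw $b+1$ samples using (b), each with a fresh random probe and a random combination of outputs. Suppose the earlier samples span a proper subspace $W$ of $U_J(F)$. Choose a functional that vanishes on $W$ but not on $U_J(F)$. Applied on $J$, it sends some output to a nonzero element of the complement's patch space. By the argument of (a), the next sample lies outside $W$.

Thus the samples span $U_J(F)$, or else they are independent. Put their diagrams side by side and apply Lemma 4.3 bottom-up. This gives the dimension, a basis, the leading words, and the Gram matrix. The leading words are produced as concatenations over the maximal blocks of $J$, so they are native.

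Finally, by (a), each new random probe on $J$ shrinks the common kernel of the previous ones, until that kernel is zero. ∎

We also need functionals whose factors extend over several blocks.

**Lemma 4.5.** Let the intervals $J_1,\dots,J_t$ partition $[0,n)$. Let each $\lambda_i$ be a linear combination of evaluations at listed native words on $J_i$. Then $(\lambda_1\otimes\dots\otimes\lambda_t)(f_j)$ can be computed efficiently for every output $f_j$.

*Proof.* Consider the root, the at most $ts$ blocks not contained in any $J_i$, and their children. Call $J_i$ *open* at a block $B$ if it meets $B$ but is not contained in $B$. At most two intervals are open at each block.

For each choice of one listed word per open interval, we tabulate the values of the functions of $B$. The chosen words are substituted on the open parts, and $\lambda_i$ is applied on each $J_i\subseteq B$.

If $B$ lies inside one interval, it is a maximal block of that interval, and the entries come from known values at leading words. Otherwise, apply (1) to the children's tables. At most one interval meets both children. Use the same word for it in both tables, and sum over that word, with its coefficient, if the interval is contained in $B$. The root's table gives the answer. ∎

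### 4.3 Moment Matrices

**Definition 4.6.** For an interval $I$, the *moment matrix* $\rho_I(F)$ has entries
$$\rho_I(F)[y,y']=\sum_j\sum_{\alpha,\beta}f_j(\alpha y\beta)\,f_j(\alpha y'\beta),$$
where $\alpha$ and $\beta$ range over the assignments to the variables before and after $I$.

This is the reduced density matrix of quantum information theory, without normalization.

**Lemma 4.7.**

(a) The column space of $\rho_I(F)$ is $U_I(F)$.

(b) If $I'\subseteq I$, then $\rho_I(F)$ determines $\rho_{I'}(F)$.

(c) For a block $B$ labeled $X$, one can efficiently compute a matrix $H^B$ such that
$$\rho_B(F)=\sum_{p,p'}H^B_{pp'}\,\varphi_{X,p}\varphi_{X,p'}^{\mathsf T}.$$

*Proof.* (a) We have $\rho_I(F)=MM^{\mathsf T}$, where the columns of $M$ are the slices. Over $\mathbb Q$, the matrices $M$ and $MM^{\mathsf T}$ have the same column space.

(b) Sum the entries whose two indices agree on $I\setminus I'$.

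(c) At the root, take $\sum_j o_jo_j^{\mathsf T}$, where $o_j$ is the coefficient vector of $f_j$. If $B$ has rule $X\to YZ$ and left child $B'$, put
$$H^{B'}_{qq'}=\sum_{p,p',r,r'}H^B_{pp'}\,c^X_{pqr}\,c^X_{p'q'r'}\,\langle\varphi_{Z,r},\varphi_{Z,r'}\rangle .$$
The right child is symmetric. Follow the path from the root to the required block. ∎

## 5 The Counting Result

Fix two diagrams on the same ordered variables, with grammars $\Gamma,\Delta$ and output lists $F,G$. Let $K=\lceil\log_2n\rceil$.

A *level-$k$ cell* is an interval $[a,a+2^k)$, where $0\le a<n$ and $2^k$ divides $a$. We name the cell by $a$. The *first discrepancy of length $h$* is the least $i\in[0,n-h]$ such that
$$\rho_{[i,i+h)}(F)\ne\rho_{[i,i+h)}(G).$$

**Theorem 5.1.** One can efficiently compute sets $T_0,\dots,T_K$, where $T_k$ has $O(s^6)$ level-$k$ cells, with the following property. For every $1\le h\le2^k$, the first discrepancy of length $h$, if it exists, lies in a cell of $T_k$.

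*Proof.* Put $T_K=\{0\}$. For $k<K$, the *candidates* are the level-$k$ cells contained in cells of $T_{k+1}$. By induction, every first discrepancy of length at most $2^k$ lies in a candidate. We discard all but $O(s^6)$ candidates without losing such a discrepancy.

*Rows.* Let $\ell=2^k$. Call a candidate $a$ *interior* if
$$N(a)=[a-\ell,\;a+3\ell)\subseteq[0,n).$$
At most four candidates are not interior, and we keep them.

For an interior candidate, let $B$ be the smallest $\Gamma$-block containing $N(a)$, and let $j$ be the first position of its right child. By minimality, $a-\ell<j<a+3\ell$. Thus the offset $d=a-j$ lies in $(-3\ell,\ell)$. Define $B'$ and $d'$ in the same way for $\Delta$.

We use vectors indexed by triples $\tau=(X,p,p')$, where $X$ is a non-leaf symbol of one of the diagrams and $p,p'$ index its functions. The symbols of the two diagrams are regarded as distinct. There are at most $m=s^2$ triples.

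Let $u$ contain $H^B$ in the coordinates belonging to the label of $B$, and zeros elsewhere. Define $u'$ from $H^{B'}$ likewise. The *row* of $a$ is the vector of Laurent polynomials
$$w_a=z^{d}u-z^{d'}u'.$$

*Selection.* Sort the interior candidates into buckets according to
$$\bigl(\lfloor md/\ell\rfloor,\ \lfloor md'/\ell\rfloor,\ (a/\ell)\bmod2\bigr).$$
There are at most $32m^2$ buckets. Scan each bucket from left to right. Keep a candidate exactly when its row is outside the $\mathbb Q(z)$-span of the rows already kept in that bucket. Each bucket keeps at most $m$ cells, so $|T_k|\le32m^3+4$.

The rows are computable by Lemma 4.7(c). To test their dependence, substitute a random positive integer for $z$ and compute its powers by repeated squaring. The relevant minors have at most exponential degree, so polynomially many random bits suffice.

*Meaning of the rows.* Suppose that the first discrepancy $i^*$ of some length $h\le\ell$ lies in a discarded cell $a$. Choose an entry $[y,y']$ at which the two moment matrices differ, and put
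$$\delta(i)=\rho_{[i,i+h)}(F)[y,y']-\rho_{[i,i+h)}(G)[y,y'].$$
Then $\delta(i^*)\ne0$, and $\delta(i)=0$ for $0\le i<i^*$.

For $\tau=(X,p,p')$ with $X\to YZ$, define
$$R_\tau(x)=\sum_{\substack{|\alpha|=\mathrm{len}(Y)+x\\|\beta|=\mathrm{len}(Z)-x-h}}\varphi_{X,p}(\alpha y\beta)\,\varphi_{X,p'}(\alpha y'\beta).$$
The sum is zero if either length is negative. These sequences do not depend on the cell.

For a vector $w=\sum_\nu w^{(\nu)}z^\nu$, write
$$\langle w\rangle(x)=\sum_{\nu,\tau}w^{(\nu)}_\tau R_\tau(x+\nu).$$
If $b$ is an interior candidate and $-\ell\le x\le2\ell$, then the window $[b+x,b+x+h)$ lies in $N(b)$. Lemma 4.7(b,c) therefore gives
$$\delta(b+x)=\langle w_b\rangle(x).\tag{2}$$

*The recurrence.* Let $a_1,\dots,a_t$ be the cells kept before $a$ in its bucket. Their rows are independent and span $w_a$, and $t\le m$. Because of the parity condition, each $a_i\le a-2\ell$.

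Within the bucket, the offsets $d$ differ by less than $\ell/m$, and so do the offsets $d'$. Multiply all $\Gamma$-coordinates by one power of $z$ and all $\Delta$-coordinates by another, so that every entry becomes a polynomial of degree less than $\ell/m$. This scaling does not change the relations among the rows. Cramer's rule now gives polynomials $P_i=\sum_\nu P_{i,\nu}z^\nu$, all of degree less than $\ell$, such that
$$P_0w_a=\sum_{i=1}^tP_iw_{a_i},\qquad P_0\ne0.$$
(If $t=0$, take $P_0=1$.)

Set $x=i^*-a-\deg P_0$. For $0\le\nu<\ell$ we have $-\ell<x+\nu<2\ell$. Applying $\langle\cdot\rangle(x)$ to the relation and using (2), we obtain
$$\sum_\nu P_{0,\nu}\,\delta(a+x+\nu)=\sum_{i=1}^t\sum_\nu P_{i,\nu}\,\delta(a_i+x+\nu).$$

Every position on the right is less than $a_i+2\ell\le a\le i^*$, so the right side is zero. On the left, the terms with $\nu<\deg P_0$ also have positions before $i^*$. The remaining term is the leading coefficient of $P_0$ times $\delta(i^*)$, which is nonzero. This is a contradiction. ∎

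## 6 The Algorithms

### 6.1 Comparison

We first assume that $F$ and $G$ have the same length, and test whether $f_j=g_j$ for all $j$.

Starting at the root of $\Gamma$, split a non-leaf block $B$ whenever there are $k$ and $a\in T_k$ such that
$$|B|>2^{k-1}\quad\text{and}\quad B\cap[a,a+2^{k+1})\ne\emptyset .$$
If this condition holds for a block, it holds for its ancestors. For a fixed cell, it holds for at most five blocks at each depth. The process therefore ends with a partition of $[0,n)$ into $O(s^8)$ blocks, which we call *pieces*.

The *signature* of a list on a $\Gamma$-block $J$ is defined from its patch space $U$ on $J$:

- If $\dim U>s$, the signature is a special symbol $\infty$.
- Otherwise, it is $(\mathrm{Lead}(U),\mathrm{Gram}(U))$. When $J$ is a leaf, it also includes $U$ itself.

Signatures can be computed by Lemma 4.4(c), and compared efficiently. By Lemma 4.2(b), the signature of $F$ is never $\infty$.

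**Lemma 6.1.** Suppose that $F$ and $G$ have the same signature on every piece $J$, with leading set $L_J$. Suppose also that, for every $j$, the functions $f_j$ and $g_j$ agree on $\prod_JL_J$. Then $F=G$.

*Proof.* By Lemma 4.2(a),
$$f_j=\sum_{y\in\prod_JL_J}f_j(y)\bigotimes_Je^F_{J,y_J},\tag{3}$$
where the $e^F_{J,\cdot}$ form the echelon basis of $U_J(F)$. The expansion of $g_j$ has the same coefficients. It thus suffices to show that the patch spaces agree on every piece.

If an interval $I$ is a union of pieces, (3) gives
$$\rho_I(F)=\sum_j\sum_{y,y'}f_j(y)f_j(y')\prod_{J\not\subseteq I}\langle e^F_{J,y_J},e^F_{J,y'_J}\rangle\,\Bigl(\bigotimes_{J\subseteq I}e^F_{J,y_J}\Bigr)\Bigl(\bigotimes_{J\subseteq I}e^F_{J,y'_J}\Bigr)^{\mathsf T}.$$
The coefficients and the inner products are the same for $G$. Consequently,

$(*)$ if the patch spaces agree on all pieces inside $I$, then $\rho_I(F)=\rho_I(G)$.

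We prove by induction on $k$ that there is no discrepancy of length at most $2^k$. Suppose that $i^*$ is the first discrepancy of some length $h\le2^k$. By Theorem 5.1, it lies in a cell $a\in T_k$. Its window $[i^*,i^*+h)$ is then contained in $[a,a+2^{k+1})$.

Let $I$ be the union of the pieces that meet this window. By the splitting rule, each of them is a leaf or has length at most $2^{k-1}$. On a leaf, the patch spaces agree because they are part of the signature. This covers all these pieces when $k=0$. On the other pieces, the patch spaces agree by the induction hypothesis and Lemma 4.7(a).

Now $(*)$ gives $\rho_I(F)=\rho_I(G)$. By Lemma 4.7(b), the moment matrices agree on the window, contradicting the choice of $i^*$.

Taking $k=K$ shows that all moment matrices agree, and hence so do the patch spaces on all pieces. ∎

When the lists differ, we extract a linear constraint that explains the difference.

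**Lemma 6.2.** One can efficiently either conclude that $F=G$, or output a nonzero vector of the form $(\lambda(f_j-g_j))_j$ for some linear functional $\lambda$.

*Proof.* Compute the signatures on all pieces.

*Case 1: all signatures agree.* The words of $L_J$ are native for both diagrams. Choose a random combination $\lambda_J$ of evaluations on each $L_J$, and put $\lambda=\bigotimes_J\lambda_J$. Compute the required vector by Lemma 4.5.

If the vector is nonzero, output it. Otherwise, the Schwartz–Zippel lemma lets us conclude that the lists agree on $\prod_JL_J$, and Lemma 6.1 gives $F=G$.

*Case 2: the signatures differ on some piece.* Descend in $\Gamma$ for as long as they differ on a child. After at most $s$ steps we reach a block $J$ on which they differ, and which either is a leaf or has equal signatures on both children.

If $J$ is a leaf, let $L=\{0,1\}$. Otherwise let $L=L_1L_2$, where $L_1,L_2$ are the common leading sets of the children. The restrictions of $U_J(F)$ and $U_J(G)$ to $L$ are different subspaces. For a leaf this is immediate. For a non-leaf, equal restrictions would give equal signatures by Lemma 4.3.

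Compute spanning sets for both restrictions by drawing $|L|$ samples from each patch space, as in Lemma 4.4(c). Lemma 4.5 evaluates each sample at each word of $L$. For this evaluation, the children of $J$ (or the leaf $J$) and the maximal blocks outside $J$ serve as the intervals.

By linear algebra, find a functional $\mu$ supported on $L$ that vanishes on one patch space and is nonzero on some sample from the other. Let $\pi$ be the probe that produced this sample, and put $\lambda=\mu\otimes\pi$.

On the first list, $\lambda$ is zero, so no evaluation is needed. On the other list, its values are computable by Lemma 4.5 and are not all zero. This gives the required vector. ∎

**Theorem 6.3 (Comparison).** Given two linear diagrams over arbitrary decomposition grammars, on the same ordered variables, one can efficiently compute a basis of
$$\mathcal R=\Bigl\{(\alpha,\beta):\sum_i\alpha_if_i=\sum_j\beta_jg_j\Bigr\}.$$

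*Proof.* Maintain a space $\mathcal S\supseteq\mathcal R$, initially the space of all pairs $(\alpha,\beta)$. A basis of $\mathcal S$ defines two output lists of equal length. Apply Lemma 6.2 to them.

If the lists are equal, then $\mathcal S=\mathcal R$. Otherwise, the returned vector describes a nonzero linear form on $\mathcal S$ that vanishes on $\mathcal R$. Replace $\mathcal S$ by the kernel of that form. There are at most $s$ such replacements. ∎

The equality test extends to weights in any fixed number field. Replace each function by its coordinate functions in a basis over $\mathbb Q$. These again satisfy rules of the form (1), and we compare the two lists of coordinates.

### 6.2 Translation

A *$t$-rearrangement* of an ordering cuts it into $t$ intervals, called *segments*, permutes them, and possibly reverses some of them. Every ordering is an $n$-rearrangement of every other.

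**Theorem 6.4 (Translation).** Let a linear diagram of size $s$ represent $f$. Let $\Delta$ be a decomposition grammar with $n$ leaves, and let the target ordering be a given $t$-rearrangement of the source ordering. Each of the following can be constructed efficiently, in time polynomial in $s$, $|\Delta|$, $t$, and its own size:

(a) a linear diagram for $f$ over $\Delta$ with the fewest possible functions at every symbol, where its size is measured by the total number of functions;

(b) the canonical CFLOBDD $C_\Delta(f)$.

*Proof of (a).* Assume $f\ne0$; the zero function is detected by Lemma 4.3 and is trivial to translate. For each non-leaf symbol $Y$ of $\Delta$, let
$$V_Y^*=\sum_{B\text{ labeled }Y}U_B(f),$$
where the variables of each block are read in the target order. Put $N=2+\sum_Y\dim V_Y^*$. By Lemma 4.2(b), every diagram for $f$ over $\Delta$ has $V_Y\supseteq V_Y^*$. We construct one with equality.

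We use the following *expansion step*. Suppose that $u$ lies in the tensor product of two patch spaces on disjoint regions, for which Lemma 4.4(c) has supplied bases $(a_i),(b_j)$ and probes $(\lambda_i),(\mu_j)$. The numbers $(\lambda_i\otimes\mu_j)(u)$ are computed bottom-up using (1). Because both evaluation matrices are invertible, these numbers determine the coefficients in
$$u=\sum_{i,j}c_{ij}\,a_i\otimes b_j .$$
Every patch space used below has dimension at most $N$. We find it by doubling the bound $b$ in Lemma 4.4(c).

The procedure $\mathrm{Express}(B,u)$ takes a $\Delta$-block $B$ that lies within one segment, and a diagram for some $u\in U_B(f)$. If the segment is reversed, that diagram is mirrored. The procedure returns $u$ as a combination of the functions stored for the label $Y$ of $B$.

1. If $B$ is a leaf, return $(u(0),u(1))$.
2. Use Theorem 6.3 to test whether $u$ is in the span of the functions already stored for $Y$. If so, return its coefficients.
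3. Otherwise, compute bases of the patch spaces of $u$ on the two children of $B$, and call Express on each basis element. Use the expansion step to store $u$ as a new function of $Y$, and return it.

Every stored function of $Y$ lies in $V_Y^*$, and step 3 increases their span. Hence step 3 runs at most $N$ times in total, and each run makes at most $2N$ calls.

The arguments remain small. Each is obtained from the source diagram by repeated use of Lemma 4.4(b). Its tree is the source tree pruned to one interval, and it has at most $s$ functions per symbol.

It remains to handle the at most $t|\Delta|$ blocks that do not lie within one segment. If there are none, call Express on the root and $f$. Otherwise, each such block and each of its children is a region of at most $t$ source intervals. Compute a basis of $U_B(f)$ for all of these blocks, using $f$ itself at the root. Call Express on the bases of the children that lie within a segment. Then add the remaining bases bottom-up by the expansion step.

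Finally, remove linearly dependent functions at each symbol, using Lemma 4.3. The resulting diagram represents $f$, and its functions at $Y$ lie in $V_Y^*$. They therefore form a basis of $V_Y^*$.

*Proof of (b).* By Example 2.4, $N=O(|C_\Delta(f)|)$, so we may first run (a). All remaining work is over the single grammar $\Delta$.

A list $S=(u_j)$ of functions in $V_Y$ *induces* the partition in which two words are equivalent when every $u_j$ agrees on them. The procedure $\mathrm{Build}(Y,S)$ returns this grouping, together with the values of the $u_j$ on its exits. At a leaf the answer is immediate.

For a non-leaf, first try each stored grouping $P$ for $Y$. The list $S$ induces $P$ exactly when two conditions hold:

- every $u_j$ is a linear combination of the exit indicators of $P$;
- different exits receive different tuples of coefficients.

Both conditions can be tested by Lemma 4.3, after placing the stored groupings and the diagram from (a) side by side.

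If no stored grouping matches, let the rule be $Y\to Y_1Y_2$. Compute a basis $(a_i)$ of the patch space of $S$ on the left child, and write
$$u_j=\sum_ia_i\otimes b_{ij},\qquad b_{ij}\in V_{Y_2}.$$
Two left words give the same residual list exactly when all the $a_i$ agree on them. Hence $\mathrm{Build}(Y_1,(a_i))$ returns the A-callee.

For each exit $\kappa$ of that callee, call
$$\mathrm{Build}\Bigl(Y_2,\ \bigl(\textstyle\sum_ia_i(\kappa)\,b_{ij}\bigr)_j\Bigr).$$
This returns the corresponding B-callee. The distinct value tuples returned by these calls, in order of first appearance, are the exits of the new grouping. They also determine its return tuples. Store the grouping.

Start with the list $(f)$ at the start symbol. Every list has length at most $N$. Each call that finds no match creates a different grouping of $C_\Delta(f)$, and makes one call per connection of that grouping. The total time is therefore polynomial in the stated parameters. ∎

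**Corollary 6.5.** Equality of two single-output linear diagrams whose orderings differ by a given $t$-rearrangement can be tested efficiently, in time polynomial in $s$ and $t$. In particular, one can efficiently test whether a linear diagram represents a totally symmetric function.

*Proof.* Translate the first diagram to the grammar and ordering of the second by Theorem 6.4(a). If the functions are equal, then $N\le s$, so the translation finishes within a known polynomial bound. Reject if it exceeds that bound. Otherwise compare the result with the second diagram.

The symmetric group is generated by an adjacent transposition and a cyclic shift. Each is a rearrangement of at most three segments, so two equality tests decide symmetry. ∎

## 7 Hard Instances

The first family shows that the time for translation must depend on the output size.

**Proposition 7.1.** For $n=4^k$, there is a Boolean function with a CFLOBDD of size $O(k)$ over some grammar, such that every linear diagram over the balanced grammar, with the same ordering, has at least $2^k$ functions.

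*Proof.* Let $f$ be the indicator of the word $(10^{2^k})^{2^k-1}1$, which has length $4^k$. Repeated doubling gives a straight-line program of size $O(k)$ for this word. Over the corresponding grammar, each symbol needs at most two groupings: the trivial partition, and the partition that separates the symbol's word from all others.

In the balanced tree, the $j$-th block of length $2^k$ contains exactly one $1$, at offset $j$. The patch spaces of these blocks together span $2^k$ independent functions. All the blocks have the same label, so Lemma 4.2(b) gives the bound. ∎

The second family shows that removing randomness for weighted diagrams would be a major step.

**Proposition 7.2.** A deterministic polynomial-time equality test for linear diagrams would put arithmetic-circuit identity testing in P. This holds even for the balanced grammar and bounded integer coefficients.

*Proof.* Identity testing is polynomial-time equivalent to deciding whether a circuit over $+,-,\times$ and the constant $1$ computes the integer $0$ [1]. Let its gate values be $v_0=1,v_1,\dots,v_q$.

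At $X_i\to X_{i-1}X_{i-1}$, store for each $p\le i$ the function that has value $v_p$ on the all-zero word and vanishes elsewhere. Each value needed at level $i$ has the form $v_pv_0$, $v_pv_{p'}$, or $v_pv_0\pm v_{p'}v_0$, with $p,p'<i$. These are rules of the form (1). The last function is zero exactly when $v_q=0$. ∎

This proposition does not rule out a deterministic test for unweighted CFLOBDDs.

## 8 Related Work

*Changing the structure of a decision diagram.* Equality of BDDs with different orderings was treated by Fortune, Hopcroft, and Schmidt [11], and output-sensitive reordering by Savický and Wegener [21]. Berkholz, Micun, and Razgon [3] restructure tree decision diagrams. De Colnet and Szeider [9] do so for both these and their algebraic generalization, whose cut spaces are our patch spaces.

These algorithms are deterministic and allow arbitrary orderings, but their running times are polynomial in $n$. Theorem 6.4 uses randomness, and removes that dependence when the orderings differ in few segments. Our procedure Express follows the usual pattern of recursion with a table of known subfunctions. The new part is the test that makes table lookup possible.

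*Compressed strings.* Equality of grammar-compressed strings is decidable in polynomial time [14, 17, 18]. Goto et al. [12] convert between compression schemes without decompressing. A string corresponds to a function with one satisfying assignment, whereas a linear diagram can have doubly exponentially many.

The top-down selection in Theorem 5.1 is inspired by Plandowski's algorithm [18], which prunes overlaps using periodicity in the manner of Fine and Wilf [10]. Here the pruning uses linear dependence over $\mathbb Q(z)$, which also accounts for the context of each overlap.

*Noncommutative identity testing.* Reading assignments as monomials turns a linear diagram into a noncommutative circuit with a single parse-tree shape. Identity testing for circuits with one or a few shapes is studied in [15, 20]. The general matrix test of Bogdanov and Wee [6] takes time polynomial in the degree, which is $n$ here.

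For exponential degree, Arvind et al. [2] handle $+$-regular circuits, and Bharadwaj and Raja [4] give a black-box test for such circuits of constant depth. The difference of two diagrams over unrelated grammars need not be $+$-regular. To our knowledge, no published polynomial-time test covers that case.

Bottom-up basis computation goes back to Raz and Shpilka [19]. The idea in Case 2 of Lemma 6.2, using a dependence satisfied by only one side, is related to the work of Gurjar et al. [13].

## 9 Conclusion

A function stored in one CFLOBDD variant can be moved to another without unfolding its parse tree. For a common ordering, or orderings that differ in polynomially many segments, translation takes randomized time polynomial in the input and output sizes. Equality takes randomized time polynomial in the input size alone. The inputs may be non-canonical and may carry rational weights.

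*Future work.* Three problems are not resolved here. The first is a deterministic algorithm for unweighted, non-canonical diagrams. The second is translation between orderings that have short descriptions but many segments, such as two different interleavings of vocabularies. The third is equality when each procedure chooses its own split, so that a diagram follows no single grammar. That problem is a case of equality testing for non-linear tree grammars [8]. Our proof does not extend to it directly, because Lemma 4.7(c) needs inner products between functions that share a parse tree.
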